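# Counting hyperbolic wavelet trees: Catalan asymptotics and the onset of the curse of dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we count the sets of hyperbolic wavelet coefficients that satisfy the heredity constraint of Autin, Claeskens and Freyermuth. Consider one $d$-dimensional orientation, with no bound on the scales. For every fixed $d$, the number of hereditary sets with $N$ nodes is asymptotic to a constant times the $N$-th Catalan number. Such a set therefore costs asymptotically two bits per node, as in dimension one. When $d\to\infty$ and $N^{1/d}\to\lambda\in(1,\infty)$, we compute the exact cost per node. It equals two bits if and only if $\lambda\geqslant\Lambda_*$, for an explicit constant $\Lambda_*=2.953\ldots$, and the shape of a typical set changes abruptly at this value. Finally, in the Gaussian white noise model, we show that the minimal linear penalty for least squares over hereditary sets is the same in every fixed dimension.

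*Keywords:* Catalan numbers; Curse of dimensionality; Heredity; Hyperbolic wavelet basis; Minimal penalty; Tree approximation

## 1. Introduction

Hyperbolic wavelet bases are tensor products of a univariate wavelet basis in which each direction has its own scale. They are a standard tool for approximating and estimating functions with anisotropic or mixed smoothness [13,21,4]. Autin, Claeskens and Freyermuth [3] equipped them with a notion of *heredity*: a coefficient may be kept only together with all its ancestors. They used it to extend the hard tree estimator of Autin [2], and they traced the exposure of this estimator to the curse of dimensionality back to the large number of ancestors of a node. Index sets of the same kind are called multi-trees in numerical analysis [18].

In dimension one, much of the appeal of heredity comes from a count. The number of rooted dyadic trees with $N$ nodes is the Catalan number, which is smaller than $4^N$. The positions of the kept coefficients thus cost two bits each. Bounds of this type underlie tree encoding [10], penalized tree estimators [14] and model-based compressive sensing [5,9]. It is then natural to ask *how many hyperbolic trees there are*.

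We know of no earlier study of this number. A node has $2d$ children, so the usual count of trees of given arity [9] gives the bound $(2ed)^N$. Related enumerations also suggest a growth rate that depends on $d$. The trees of isotropic wavelet bases have arity $2^d$. For recursive dyadic partitions of the cube, Au, Bagherzadeh and Bremner [1] obtain a rate which, numerically, is almost linear in $d$. Downward closed subsets of $\mathbb N^d$ are counted in [11,12], but they carry no location parameter and their number is subexponential in $N$ for fixed $d$.

In this paper we prove that the growth rate of hyperbolic trees is $4$ in every fixed dimension, and that even the polynomial correction is the Catalan one. The dimension enters only through a constant, which is doubly exponential in $d$. We then let $d\to\infty$ with $\log N$ proportional to $d$, and we find the exact growth rate. It exceeds $4$ precisely when $N$ is exponentially smaller than $\Lambda_*^d$, where $\Lambda_*=2.953\ldots$ Below this threshold a typical tree involves a positive proportion of the directions at almost every node. Above it, almost every node involves a single direction.

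Several tools are borrowed. Lemma A.3 is a container argument in the tradition of Kleitman [19] and Sapozhenko [23]. It uses a normalized flow in the sense of Harper [16]. Falgas-Ravry, Räty and Tomon [15] combined containers with such flows to count the antichains of a finite grid. The random cuts of Lemma A.2 are inspired by low-diameter graph decompositions [20]. Leaving the top layer of a set free is a classical source of lower bounds, see [12]. The main new ingredient is Lemma A.1, which shows that nested trees lose entropy.

Section 2 recalls the hyperbolic basis and its heredity structure. Section 3 treats a fixed dimension and Section 4 a growing one. Section 5 gives the application to denoising, and Section 6 concludes. All the proofs are in Appendix A.

## 2. Hyperbolic wavelet bases and heredity

### 2.1. The hyperbolic wavelet basis

We start from a periodized orthonormal wavelet basis $\{\phi,\psi_{j,k}\}$ of $L_2([0,1))$. We index $\psi_{j,k}$ by the interval $[k2^{-j},(k+1)2^{-j})$. These intervals form an infinite binary tree $\mathcal T$.

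The hyperbolic basis of $L_2([0,1)^d)$ consists of all the tensor products of $d$ univariate basis functions. The *orientation* $\underline i\in\{0,1\}^d$ of a product records which factors are wavelets. The products of orientation $\underline i\neq\underline 0$ are indexed by a copy of $\mathcal T^{|\underline i|}$, and heredity acts separately in each orientation [3, Section 2.2.2]. We therefore work in $\mathcal T^d$, and return to the whole basis in Section 4.3.

### 2.2. Hyperbolic trees

A node $v\in\mathcal T^d$ is a dyadic rectangle with side lengths $2^{-j_1(v)},\dots,2^{-j_d(v)}$. Its *full scale* is $j(v)=j_1(v)+\dots+j_d(v)$. The root $o$ is the unit cube. The number of nodes of full scale $k$ is
$$M_k(d)=2^k\binom{k+d-1}{k}.\tag{1}$$

The *ancestors* of $v$ are the nodes that contain it, including $v$ itself. Its *parents* are its ancestors of full scale $j(v)-1$. Hence $v$ has $2d$ children and $\omega(v)$ parents, where $\omega(v)$ is the number of directions $u$ with $j_u(v)>0$. We call $v$ *mixed* if $\omega(v)\geqslant2$, and *axial* otherwise. The $u$-th *axis* is the set of nodes with $j_{u'}=0$ for all $u'\neq u$.

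**Definition 2.1** *(Hyperbolic tree).* A hyperbolic tree is a finite nonempty set $D\subset\mathcal T^d$ that contains all the ancestors of its nodes. It has *resolution at most $L$* if $j_u(v)\leqslant L$ for all $v\in D$ and all $u$.

We write $|D|$ for the number of nodes of $D$ and $m(D)$ for the number of its mixed nodes. The set of hyperbolic trees is $\mathcal H_d$, and those of resolution at most $L$ form $\mathcal H_{d,L}$. The numbers of trees with $N$ nodes in these two sets are $a_d(N)$ and $a_{d,L}(N)$. For instance, $a_2(N)=1,4,14,52,189$ for $N=1,\dots,5$, and
$$a_1(N)=\mathrm{Cat}_N=\frac1{N+1}\binom{2N}{N}\geqslant\frac{4^N}{4N^{3/2}}.\tag{2}$$

**Remark 2.1.** In [3] the graph is truncated at a full scale that depends on the threshold. We count without truncation, so our upper bounds also hold under any truncation. The estimator of Section 5 is truncated.

## 3. The number of hyperbolic trees in a fixed dimension

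Put $\beta=\beta_d=1/(16\sqrt d)$ and
$$F_d=\sum_{D\in\mathcal H_d}4^{-|D|},\qquad Z_d=\sum_{D\in\mathcal H_d}4^{-|D|}e^{\beta m(D)}.$$

**Proposition 3.1.** *For every $d\geqslant1$, we have $F_d\leqslant Z_d<\infty$.*

By Kraft's inequality, there is a prefix code that describes each $D\in\mathcal H_d$ with at most
$$2|D|-\beta m(D)/\log 2+\log_2Z_d+1$$
bits. A mixed node is thus strictly cheaper than a node of a univariate tree. The obligation to keep several parents removes more freedom than the $2d$ children provide.

**Definition 3.1** *(Core).* The core of $D\in\mathcal H_d$ consists of the root and of all the ancestors of the mixed nodes of $D$. For a core $K$, we denote by $\ell(K)$ the number of axial nodes outside $K$ whose parent is in $K$.

**Theorem 3.1** *(Catalan asymptotics). Fix $d\geqslant1$. Then*
$$\lim_{N\to\infty}\frac{a_d(N)}{\mathrm{Cat}_N}=C_d,\qquad\text{where}\quad C_d=\sum_{K\ \mathrm{core}}\ell(K)\,2^{\ell(K)-1}\,4^{-|K|}<\infty.$$
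*Moreover, let $D$ be uniformly distributed among the hyperbolic trees with $N$ nodes. The number of nodes of $D$ outside its most populated axis is bounded in probability as $N\to\infty$.*

In other words, $a_d(N)\sim C_d\,\pi^{-1/2}N^{-3/2}4^N$.

## 4. The curse of dimensionality for hyperbolic trees

We now ask how large $N$ must be, relative to $d$, for the rate $4$ to apply. For $s>0$ let
$$\Lambda(s)=2^s\,\frac{(1+s)^{1+s}}{s^s},$$
and let $\kappa(s)$ be the unique positive solution of
$$\kappa=\left(1+\frac1\kappa\right)^{1+2/s}.\tag{3}$$

Both functions are continuous and strictly monotone. The function $\Lambda$ increases from $1$ to $\infty$, and Stirling's formula gives $M_k(d)^{1/d}\to\Lambda(s)$ when $k/d\to s$. The function $\kappa$ decreases from $\infty$ to the golden ratio. It equals $4$ at
$$s_*=\frac{2\log(5/4)}{\log(16/5)}=0.383\ldots,\qquad\text{and we put}\quad\Lambda_*=\Lambda(s_*)=2.953\ldots$$

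### 4.1. The exact growth rate

**Theorem 4.1** *(Growth rate). Fix $s\in(0,\infty)$. Let $d\to\infty$ and $N^{1/d}\to\Lambda(s)$. Then*
$$a_d(N)^{1/N}\longrightarrow\max\{4,\kappa(s)\}.\tag{4}$$
*If in addition $L/\log d\to\infty$ and $L=o(d/\log^2d)$, then*
$$a_{d,L}(N)^{1/N}\longrightarrow\kappa(s).\tag{5}$$

Two families of trees compete in (4). The first consists of univariate trees on an axis. The second consists essentially of hyperbolic crosses $\{v;\ j(v)<k\}$, completed by an arbitrary set of nodes of full scale $k$. The bound on the resolution in (5) excludes the first family. For large $s$, the cost per node then falls to about $0.694$ bits, the binary logarithm of the golden ratio.

The same threshold governs the constants of Section 3.

**Corollary 4.1.** *As $d\to\infty$, each of $\log C_d$, $\log F_d$ and $\log Z_d$ is equal to $\Lambda_*^{d+o(d)}$.*

### 4.2. The shape of a typical tree

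**Theorem 4.2** *(Two phases). Fix $s\in(0,\infty)$. Let $d\to\infty$ and $N^{1/d}\to\Lambda(s)$, and let $D$ be uniformly distributed among the hyperbolic trees with $N$ nodes.*

1. *If $s>s_*$, then $m(D)\leqslant\Lambda_*^{d+o(d)}=o(N)$ with probability tending to one.*
2. *If $s<s_*$ and $\zeta>0$, then with probability tending to one all but at most $\zeta N$ nodes $v\in D$ satisfy*
$$\left|\frac{j(v)}d-s\right|\leqslant\zeta\qquad\text{and}\qquad\left|\frac{\omega(v)}d-\frac s{1+s}\right|\leqslant\zeta.$$

As $s$ crosses $s_*$, the number of directions in which a typical node is refined drops from about $0.277\,d$ to one.

### 4.3. The whole basis

A finite set $E$ of wavelet indices is *hereditary* if its trace on each orientation is empty or is a hyperbolic tree. Let $b_d(N)$ be the number of hereditary sets with $N$ elements, and let
$$\Gamma_d=\log\sum_{E\ \mathrm{hereditary}}4^{-|E|}=\sum_{n=1}^d\binom dn\log(1+F_n).\tag{6}$$

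**Corollary 4.2.** *For all $d$ and $N$ we have $b_d(N)\leqslant4^Ne^{\Gamma_d}$. Moreover, $\Gamma_d=(1+\Lambda_*)^{d+o(d)}$. If $d\to\infty$ and $N^{1/d}\to\lambda\in(1,\infty)$, then*
$$\lim b_d(N)^{1/N}=4\ \ \text{ if }\lambda>1+\Lambda_*,\qquad\liminf b_d(N)^{1/N}>4\ \ \text{ if }\lambda<1+\Lambda_*.$$

**Remark 4.1.** Functions of atomic dimension at most $\delta$, in the sense of [3], only use the orientations with $|\underline i|\leqslant\delta$. For these orientations the sum in (6) stops at $n=\delta$, so it is $O(d^\delta)$ for fixed $\delta$.

## 5. Penalized estimators under the heredity constraint

Let $f\in L_2([0,1)^d)$ have scaling coefficient $\alpha$ and hyperbolic wavelet coefficients $\theta_v$, where $v$ now runs over the nodes of all the orientations. In the Gaussian white noise model with noise level $0<\varepsilon<1$, we observe
$$\hat\alpha=\alpha+\varepsilon\xi_0,\qquad\hat\theta_v=\theta_v+\varepsilon\xi_v,$$
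where $\xi_0$ and the $\xi_v$ are independent standard Gaussian variables. Define the integer $J$ by $2^{-J}\leqslant\varepsilon^2<2^{1-J}$. Let $\mathcal E_\varepsilon$ be the family of hereditary sets whose nodes have full scale less than $J$.

**Definition 5.1.** For $t>0$, let $\hat E$ maximize $\sum_{v\in E}(\hat\theta_v^2-t\varepsilon^2)$ over $E\in\mathcal E_\varepsilon$. The estimator $\hat f_t$ keeps $\hat\alpha$ and the $\hat\theta_v$ with $v\in\hat E$, and sets the other coefficients to zero.

This is the hyperbolic analogue of the penalized tree estimators of [14]. Finding $\hat E$ is a maximal closure problem, which is solved by one minimum cut computation [22]. Following Birgé and Massart [6], we look for the smallest usable penalty. Put
$$V_d(t)=\sup_{D\in\mathcal H_d}\Big(\sum_{v\in D}(\xi_v^2-t)\Big)_+,\qquad t_*=\inf\{t>0;\ \mathbb EV_1(t)<\infty\}.$$
The constant $t_*$ is defined by the univariate tree alone.

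**Theorem 5.1** *(Minimal penalty). We have $1\leqslant t_*\leqslant5.5$, and the following holds for every fixed $d\geqslant1$.*

1. *If $t>t_*$, then for all $f$ and $\varepsilon$,*
$$\mathbb E\|\hat f_t-f\|_{L_2}^2\leqslant C(t)\Big[\min_{E\in\mathcal E_\varepsilon}\Big(\sum_{v\notin E}\theta_v^2+\varepsilon^2|E|\Big)+R(d,t)\,\varepsilon^2\Big],$$
*where $C(t)$ depends only on $t$ and $R(d,t)<\infty$. For $t>5.5$ one can take $R(d,t)=1+3\Gamma_d$.*
2. *If $t<t_*$ and $f=0$, then $\liminf_{\varepsilon\to0}\mathbb E\|\hat f_t-f\|_{L_2}^2>0$.*

The benchmark here is the best *hereditary* set. The theorem does not remove the cost, discussed in [3], of adding ancestors to an arbitrary set of coefficients.

## 6. Conclusion

Heredity has two possible costs in high dimension. One is the number of ancestors that must be kept, and the other is the number of hereditary sets among which one must choose. We have determined the second. In a fixed dimension it agrees with the univariate count up to a constant factor, and the minimal penalty is exactly the univariate one. When $\log N$ is proportional to $d$, the dimension raises the cost per coefficient below the size $\Lambda_*^d$ in one orientation, and below $(1+\Lambda_*)^d$ in the whole basis. At exponentially larger sizes it has no effect on this cost.

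## Appendix A

Given positive numbers $(x_k)_{k\geqslant0}$, we write $x(D)=\prod_{v\in D}x_{j(v)}$.

### A.1. Two technical lemmas and the proof of Proposition 3.1

**Lemma A.1.** *Let $d\geqslant2$, $\beta=\beta_d$ and $B\in\mathcal H_{d-1}$. Then*
$$\sum_{(A_y)}4^{-\sum_{y}|A_y|}\exp\Big(2\beta\sum_{y\neq o}|A_y|\Big)\leqslant2^{|B|},$$
*where the sum is over the families $(A_y)_{y\in B}$ of elements of $\mathcal H_1$ such that $A_{y'}\subset A_y$ whenever $y$ is a parent of $y'$.*

**Proof.** Grow a random tree $\mathbf A\subset\mathcal T$ from the root by keeping each child of a kept node independently with probability $1/2$. This critical branching process is almost surely finite. For $A\in\mathcal H_1$,
$$\mathbb P(\mathbf A=A)=4^{-|A|},\qquad\mathbb P(\mathbf A\supset A)=2^{1-|A|}.\tag{7}$$

We first show that independent copies of $\mathbf A$ satisfy
$$G_n:=\mathbb E\Big[2^{-|\mathbf A_1\cup\dots\cup\mathbf A_n|}\,e^{4\beta(|\mathbf A_1|+\dots+|\mathbf A_n|)}\Big]\leqslant e^{n/4},\qquad0\leqslant n\leqslant2d.\tag{8}$$
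Let $G_n^h$ be the same expectation when only the nodes of scale less than $h$ are counted. Then $G_n^0=G_0^h=1$. For $n\geqslant1$, splitting at the root gives
$$G_n^{h+1}=\tfrac12e^{4\beta n}\big(\mathbb E\,G_X^h\big)^2,\qquad X\sim\mathrm{Bin}(n,\tfrac12).$$

Put $\mu=1/(8d)$, so that $\mu n\leqslant1/4$. We prove $G_n^h\leqslant e^{\mu n^2}$ by induction on $h$. The bounded differences inequality [8, Section 6.1] states that $\log\mathbb Ee^{\mu(g-\mathbb Eg)}\leqslant\mu^2nc^2/8$ if $g$ is a function of $n$ independent variables, each of which changes it by at most $c$. With $g=X^2$ and $c=2n$, we get
$$\log\mathbb Ee^{\mu X^2}\leqslant\frac{\mu(n^2+n)}4+\frac{\mu^2n^3}2.$$
Hence
$$\log G_n^{h+1}\leqslant4\beta n-\log2+\tfrac18+\tfrac34\mu n^2.$$
Now $4\beta n=n\sqrt{\mu/2}\leqslant\frac12+\frac14\mu n^2$ and $\frac58<\log2$, so the right-hand side is at most $\mu n^2$. This completes the induction, and Fatou's lemma gives (8).

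Next, take independent copies $(\mathbf A_y)_{y\in B}$, and choose one parent $\tau(y')$ for each $y'\in B\setminus\{o\}$. Put
$$W_y=\prod_{y';\ \tau(y')=y}\mathbf 1\{\mathbf A_{y'}\subset\mathbf A_y\}\,e^{2\beta|\mathbf A_{y'}|}.$$
This product has $n_y\leqslant2d$ factors, and $\sum_yn_y<|B|$. Integrating first over $\mathbf A_y$, we obtain $\mathbb EW_y^2\leqslant2e^{n_y/4}$ from (7) and (8).

The $W_y$ with $j(y)$ even depend on disjoint sets of trees, so they are independent. The same is true of those with $j(y)$ odd. By (7) and the Cauchy–Schwarz inequality, the sum in the lemma is at most
$$\mathbb E\prod_yW_y\leqslant\prod_y\big(\mathbb EW_y^2\big)^{1/2}\leqslant\big(2e^{1/4}\big)^{|B|/2}\leqslant2^{|B|}.\qquad\square$$

**Lemma A.2.** *For $d\geqslant2$ there is an integer $L_d=O(\sqrt d\log d)$ such that, whenever $0<x_k\leqslant1/4$ for all $k$,*
$$\sum_{D\in\mathcal H_d}x(D)\,e^{\beta m(D)}\leqslant8^{d2^{L_d}}\sum_{D\in\mathcal H_{d,L_d}}x(D)\,e^{2\beta|D|}.$$

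**Proof.** Put $\delta=\beta/5$, and let $L=L_d$ be the smallest integer with $d(1+\delta)^{1-L}\leqslant\delta$. It has the stated order. Write $w(D)=x(D)e^{2\beta m(D)}$.

Fix $l_1,\dots,l_d\in\{1,\dots,L\}$. We cut $D$ in one direction after the other, by setting $D^0=D$ and
$$D^u=\{v\in D^{u-1};\ j_u(v)\leqslant l_u\},\qquad S_u=\{v\in D^u;\ j_u(v)=l_u\}.$$
Each $D^u$ is a hyperbolic tree, and it determines $S_u,\dots,S_d$.

Suppose that $D^u$ is given. Write a node as $(I,y)$, where $I$ is its $u$-th side and $y\in\mathcal T^{d-1}$. Then $S_u$ is a disjoint union of sets $\{I\}\times B_I$ with $B_I\in\mathcal H_{d-1}$. The tree $D^{u-1}$ is determined by the univariate trees
$$A_{I,y}=\{I'\subset I;\ (I',y)\in D^{u-1}\},\qquad y\in B_I,$$
which are rooted at $I$. For each $I$, they are nested as in Lemma A.1. The tree $A_{I,y}$ contributes $|A_{I,y}|-1$ new nodes, and these are mixed exactly when $y\neq o$. Since $x_k\leqslant1/4$, Lemma A.1 gives
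$$\sum_{D^{u-1}}w(D^{u-1})\leqslant w(D^u)\prod_I4^{|B_I|}2^{|B_I|}=8^{|S_u|}\,w(D^u).$$
Applying this for $u=1,\dots,d$ in turn, we obtain
$$\sum_{D\in\mathcal H_d}w(D)\,8^{-\sum_u|S_u|}\leqslant\sum_{D\in\mathcal H_{d,L}}w(D).\tag{9}$$

We now draw the $l_u$ independently, with $\mathbb P(l_u\leqslant l)=(1+\delta)^{l-L}$ for $1\leqslant l\leqslant L$. For every integer $j\geqslant0$,
$$\mathbb P(l_u=j)\leqslant\delta\,\mathbb P(l_u<j)+(1+\delta)^{1-L}.$$
Fix $v\in D$. The events "$u$ is the first index with $l_u<j_u(v)$" are disjoint, so
$$\sum_u\mathbb P(v\in S_u)=\sum_u\mathbb P\big(l_u=j_u(v)\big)\prod_{u'<u}\mathbb P\big(l_{u'}\geqslant j_{u'}(v)\big)\leqslant\delta+d(1+\delta)^{1-L}\leqslant2\delta.$$

Because $l_u\geqslant1$, the set $S_u$ contains at most $2^L$ axial nodes. Hence $\mathbb E\sum_u|S_u|\leqslant d2^L+2\delta m(D)$. Since $2\delta\log8\leqslant\beta$, Jensen's inequality gives
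$$\mathbb E\,8^{-\sum_u|S_u|}\geqslant8^{-d2^L}e^{-\beta m(D)}.$$
It remains to take expectations in (9) and to use $m(D)\leqslant|D|$ on the right-hand side. □

**Proof of Proposition 3.1.** By (7), $Z_1=1$. For $d\geqslant2$, take $x_k=1/4$ in Lemma A.2 and note that $\mathcal H_{d,L_d}$ is finite. □

### A.2. Proof of Theorem 3.1

**Proof.** Let $K$ be a core with $k$ nodes, of which $m$ are mixed and $b$ are axial and different from the root. Each of these $b$ nodes is an ancestor of a mixed node, so it has a mixed child in $K$. A mixed node has at most two axial parents, whence $b\leqslant2m$. A binary tree with $n$ nodes has $n+1$ children outside itself. Applying this on each axis, we get
$$\ell:=\ell(K)=b+2d\leqslant2m+2d,\qquad k\leqslant3m+1.\tag{10}$$

The trees with core $K$ are obtained, each exactly once, by grafting a possibly empty binary tree at each of the $\ell$ free positions. By the ballot formula, the number of ways of doing so with $n$ nodes in total is
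$$g_\ell(n)=\frac{\ell}{2n+\ell}\binom{2n+\ell}{n},\qquad\text{and}\qquad\sum_{n\geqslant0}g_\ell(n)4^{-n}=2^\ell.$$
Consequently,
$$a_d(N)=\sum_Kg_\ell(N-k),\qquad F_d=\sum_K2^\ell4^{-k},\qquad Z_d=\sum_K2^\ell4^{-k}e^{\beta m},\tag{11}$$
where $g_\ell(n)=0$ for $n<0$.

For a fixed core, $g_\ell(N-k)/\mathrm{Cat}_N\to\ell2^{\ell-1}4^{-k}$. We have $\binom rn\leqslant2^rr^{-1/2}$, and $2(N-k)+\ell\geqslant N/k$ for $N\geqslant k$. Together with (2), this gives
$$\frac{g_\ell(N-k)}{\mathrm{Cat}_N}\leqslant4\ell k^{3/2}\,2^\ell4^{-k}.$$
This bound is summable over $K$ by (10), (11) and Proposition 3.1. Dominated convergence proves the first assertion.

Now fix $K$ and $n$. Consider the event that $D$ has core $K$ and that the grafted trees other than the largest one have $n$ nodes in total. For large $N$ its probability is
$$\frac{\ell\,g_{\ell-1}(n)\,\mathrm{Cat}_{N-k-n}}{a_d(N)}\longrightarrow C_d^{-1}\,\ell\,g_{\ell-1}(n)\,4^{-k-n}.$$
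These limits sum to one over $(K,n)$, so $k+n$ is bounded in probability. The largest grafted tree lies on one axis, which proves the second assertion. □

### A.3. Trees of bounded resolution

Put $\rho_k=M_k(d)/M_{k-1}(d)=2(k+d-1)/k$.

**Lemma A.3.** *Let $k_0,L\geqslant1$ be integers and $0<\eta<1$. Assume that $q=\sqrt{L/(\eta k_0)}\leqslant1$, and put $M=\sum_{k\leqslant k_0}M_k(d)$. Let $x_k\in(0,1]$ satisfy*
$$(1+x_k)^{\rho_k/(1-\eta)}\leqslant1+1/x_{k-1}\qquad\text{for all }k>k_0.\tag{12}$$
*Then, for every $N$,*
$$\sum_{D\in\mathcal H_{d,L};\ |D|=N}x(D)\leqslant(7d)^{3(M+2qN)}.$$

**Proof.** Let $\pi(v,w)=j_u(v)/j(v)$ if $w$ is the parent of $v$ in direction $u$, and $\pi(v,w)=0$ if $w$ is not a parent of $v$. Then
$$\sum_w\pi(v,w)=1\quad(v\neq o),\qquad\sum_v\pi(v,w)=\sum_{u=1}^d\frac{2(j_u(w)+1)}{j(w)+1}=\rho_{j(w)+1}.\tag{13}$$
For a finite set $R$ of nodes, let $H(R)$ be the set of all their parents, and let
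$$U(R)=\Big\{v;\ \sum_{w\in H(R)}\pi(v,w)\geqslant1-\eta\Big\}.$$
The set $U(R)$ increases with $R$ and contains $R\setminus\{o\}$.

*Step 1.* We show that each tree $D$ in the sum has a subset $R$ with
$$o\in R,\qquad|R|\leqslant M+2qN,\qquad H(R)\subset D\subset U(R)\cup\{o\}.\tag{14}$$
Let $D'=\{v\in D;\ j(v)>k_0\}$, and let $c(w)$ be the number of children of $w$ in $D'$. Form $R_0$ by selecting each node of $D'$ independently with probability $q$. For $v\in D'$ we have $\pi(v,w)\leqslant L/k_0$. Therefore
$$\eta\,\mathbb E|D'\setminus U(R_0)|\leqslant\mathbb E\sum_{v\in D'}\sum_{w\notin H(R_0)}\pi(v,w)\leqslant\frac L{k_0}\sum_{w\in D}c(w)(1-q)^{c(w)}\leqslant\frac{LN}{k_0q}=\eta qN.$$
For some outcome, $|R_0|+|D'\setminus U(R_0)|\leqslant2qN$. The set $R=R_0\cup(D'\setminus U(R_0))\cup(D\setminus D')$ then satisfies (14).

*Step 2.* We count the sets $R$ obtained in this way. Let $v\in R$ with $j(v)\geqslant2$, and let $w$ be a parent of $v$. By (14), $w\in U(R)$. Hence $w$ shares a parent with some $v'\in R$, and $j(v')=j(v)-1$.

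It follows that $R$ is connected in the graph that joins nodes at most three parent–child steps apart. This graph has degree at most $(3d)^3$. In a graph of degree at most $\Delta$, there are at most $(e\Delta)^r$ connected sets of size $r$ that contain a given vertex [7]. So there are at most $2(27ed^3)^{M+2qN}$ possible sets $R$.

*Step 3.* Fix $R$, and write $H=H(R)$ and $U=U(R)$. The sum of $x(D)$ over all the sets with $H\subset D\subset U\cup\{o\}$ equals
$$\prod_{v\in H}\big(1+1/x_{j(v)}\big)^{-1}\prod_{v\in U\cup\{o\}}\big(1+x_{j(v)}\big).$$
Let $H_k$ and $U_k$ be the parts of full scale $k$. By (13), $(1-\eta)|U_k|\leqslant\rho_k|H_{k-1}|$. For $k>k_0$, condition (12) then shows that the factors coming from $U_k$ and $H_{k-1}$ have product at most one. The remaining factors have product at most $2^M$. We conclude with Step 2, since $4\cdot27e<7^3$. □

**Lemma A.4.** *Let $s>0$. Let $\chi:[0,\infty)\to(0,1)$ be continuous and eventually constant, with $\chi(r)\kappa(r)<1$ for all $r\geqslant s$. Put $\chi(D)=\prod_{v\in D}\chi(j(v)/d)$. As $d\to\infty$,*
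$$\log\sum_{D\in\mathcal H_{d,L}}\chi(D)\,e^{2\beta|D|}\leqslant\Lambda(s)^{d+o(d)}\qquad\text{if }1\leqslant L=o(d/\log^2d),\tag{15}$$
$$\log\sum_{D\in\mathcal H_d}\chi(D)\,e^{\beta m(D)}\leqslant\Lambda(s)^{d+o(d)}\qquad\text{if }\chi\leqslant1/4.\tag{16}$$

**Proof.** By (3), the inequality $x\kappa(r)<1$ is equivalent to $(1+x)^{2+2/r}<1+1/x$. Once $\chi$ is constant, this condition only becomes weaker as $r$ increases. By compactness there is thus $\eta\in(0,1)$ such that $\tilde\chi=e^{2\eta}\chi$ is smaller than one and
$$\big(1+\tilde\chi(r)\big)^{(2+2/r)/(1-\eta)}\leqslant1+1/\tilde\chi(r)-\eta\qquad\text{for all }r\geqslant s.$$
The function $1/\tilde\chi$ is uniformly continuous and $\rho_k\leqslant2+2d/k$. For large $d$, the sequence $x_k=\tilde\chi(k/d)$ therefore satisfies (12) with $k_0=\lceil sd\rceil$.

In Lemma A.3 we then have $M=\Lambda(s)^{d+o(d)}$ and $q\log(7d)\to0$. Also $\beta\to0$. For large $d$ and all $N$, the trees with $N$ nodes contribute to the sum in (15) at most
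$$e^{(2\beta-2\eta)N}(7d)^{3M+6qN}\leqslant(7d)^{3M}e^{-\eta N}.$$
Summing over $N$ proves (15). Then (16) follows from Lemma A.2, because $L_d=o(d/\log^2d)$ and $d2^{L_d}=e^{o(d)}$. □

### A.4. Proofs of Theorem 4.1 and Corollary 4.1

**Proof of Theorem 4.1.** *Upper bounds.* Take $0<s'<s$ and a constant function $\chi=z<1/\kappa(s')$. We apply Lemma A.4 at $s'$, noting that $\Lambda(s')^{d+o(d)}=o(N)$. By (15), $a_{d,L}(N)\leqslant z^{-N}e^{o(N)}$. If $z\leqslant1/4$, then (16) gives the same bound for $a_d(N)$. We let $z$ tend to the supremum of its admissible values, and then let $s'\to s$.

*Lower bounds.* We have $a_d(N)\geqslant\mathrm{Cat}_N$ and $a_d(N)\geqslant a_{d,L}(N)$, so it suffices to prove the lower bound in (5). Write $\kappa=\kappa(s)$ and
$$\rho=2+\frac2s,\qquad p=\frac1{1+\kappa},\qquad c=\Big(\frac1{\rho-1}+p\Big)^{-1}.$$
We shall construct a tree $B\in\mathcal H_{d,L}$ and a set $A$ of nodes outside $B$, with all $j_u\leqslant L$ and all parents in $B$, such that
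$$|A|\sim cN,\qquad|B|\sim|A|/(\rho-1).\tag{17}$$

Then $N-|B|\sim p|A|$, and any subset of $A$ can be added to $B$. With $h(p)=-p\log p-(1-p)\log(1-p)$, this gives
$$a_{d,L}(N)\geqslant\binom{|A|}{N-|B|}=\exp\big(c\,h(p)N+o(N)\big).$$
By (3), $h(p)=\log(1+1/\kappa)+p\log\kappa=c^{-1}\log\kappa$, which is the required rate.

A single hyperbolic cross only provides the size in (17) up to a bounded factor, so we take a union of crosses. Let $d_0=d-\lfloor\sqrt d\rfloor$, and let $k$ be the largest integer with $M_k(d_0)\leqslant Nd^{-1/4}$. Then $k/d\to s$ and $M_{k+1}(d_0)/M_k(d_0)\to\rho$. Hence
$$r=\Big\lfloor\frac{cN}{sM_k(d_0)}\Big\rfloor$$
is of exact order $d^{1/4}$.

Let $Q$ be the set of nodes with $j_u=0$ for $u>d_0+r$, and with $j_u>0$ for at most one $u>d_0$. It contains the ancestors of its nodes and is a union of $r$ copies of $\mathcal T^{d_0+1}$. By (1), its number of nodes of full scale $n$ is
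$$Q_n=M_n(d_0)+r\big(M_n(d_0+1)-M_n(d_0)\big)=M_n(d_0)\,(1+rn/d_0).$$
Thus $Q_k\sim cN$. The ratio $Q_{n-1}/Q_n$ never exceeds $1/2$, and it tends to $1/\rho$ when $k-n$ is fixed. Therefore $\sum_{n<k}Q_n\sim Q_k/(\rho-1)$.

In $\mathcal T^{d_0+1}$, the proportion of nodes of full scale $n\leqslant k$ with $j_u\geqslant L$ in a given direction is zero for $n<L$. Otherwise it is
$$\binom{n-L+d_0}{d_0}\Big/\binom{n+d_0}{d_0}\leqslant\Big(\frac k{k+d_0}\Big)^L.$$
Delete from $Q$ the nodes with some $j_u>L$. At each full scale $n\leqslant k$, this removes a proportion at most $rd\,(k/(k+d_0))^L$, which tends to zero since $L/\log d\to\infty$. Let $B$ consist of the remaining nodes of full scale less than $k$, and $A$ of those of full scale $k$. These sets satisfy (17). □

**Proof of Corollary 4.1.** By (10) and (11), $F_d\leqslant C_d\leqslant(d+1/\beta)Z_d$. It is therefore enough to bound $Z_d$ from above and $F_d$ from below.

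For $s>s_*$, inequality (16) with $\chi=1/4$ gives $\log Z_d\leqslant\Lambda(s)^{d+o(d)}$. For $s<s_*$ and $N=\lceil\Lambda(s)^d\rceil$, Theorem 4.1 gives
$$\log F_d\geqslant\log\big(4^{-N}a_d(N)\big)\sim N\log(\kappa(s)/4),$$
where $\kappa(s)>4$. In both bounds we let $s\to s_*$. □

### A.5. Proof of Theorem 4.2

**Proof.** 1. Since $a_d(N)\geqslant\mathrm{Cat}_N$, inequality (2) gives $\mathbb P(m(D)\geqslant y)\leqslant4N^{3/2}Z_de^{-\beta y}$. We take $y=\beta^{-1}(\log Z_d+2\log N)$, which is $\Lambda_*^{d+o(d)}$ by Corollary 4.1.

2\. Fix $0<\tau<\min\{s,s_*-s,\zeta/2\}$ so small that $\Lambda(s+\tau)e^{-\zeta^2/(4s)}<\Lambda(s)$. We treat three ranges of full scales.

*Fine scales.* For $\eta>0$, put $\chi(r)=e^{-\eta}/\kappa(\bar r)$, where $\bar r$ is the point of $[s,s+\tau]$ closest to $r$. Then $\chi\leqslant1/4$, and $\chi\kappa<1$ on $[s',\infty)$ for some $s'<s$. By (16), $\sum_D\chi(D)\leqslant e^{o(N)}$.

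Suppose that a tree of size $N$ has at least $\zeta N/2$ nodes with $j(v)\geqslant(s+\tau)d$. Then
$$\chi(D)\geqslant e^{-\eta N}\kappa(s)^{-N}\Big(\frac{\kappa(s)}{\kappa(s+\tau)}\Big)^{\zeta N/2}.$$
As $a_d(N)=\kappa(s)^{N+o(N)}$, a small enough $\eta$ shows that such trees form a vanishing proportion.

*Coarse scales.* The whole of $\mathcal T^d$ has only $\Lambda(s-\tau)^{d+o(d)}=o(N)$ nodes with $j(v)\leqslant(s-\tau)d$.

*Intermediate scales.* Let $|k/d-s|<\tau$. Among the nodes of full scale $k$, the proportion with $\omega(v)=i$ is
$$\binom di\binom{k-1}{k-i}\Big/\binom{k+d-1}k.$$
This is a hypergeometric law with $k$ draws and mean $kd/(k+d-1)$. For large $d$, this mean is within $\zeta d/2$ of $sd/(1+s)$. By Hoeffding's inequality for sampling without replacement [17], a deviation of at least $y$ from the mean has probability at most $2e^{-2y^2/k}$.

Since $k\leqslant2sd$, the number of nodes of $\mathcal T^d$ at these scales with $|\omega(v)/d-s/(1+s)|>\zeta$ is at most
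$$\Lambda(s+\tau)^{d+o(d)}e^{-\zeta^2d/(4s)}=o(N).\qquad\square$$

### A.6. Proof of Corollary 4.2

**Proof.** The bound on $b_d(N)$ follows from (6). By Corollary 4.1, for every small $\eta>0$ there is $C>0$ such that
$$C^{-1}(\Lambda_*-\eta)^n\leqslant\log(1+F_n)\leqslant C(\Lambda_*+\eta)^n\qquad\text{for all }n\geqslant1.$$
The binomial theorem then gives $\Gamma_d=(1+\Lambda_*)^{d+o(d)}$. Since $b_d(N)\geqslant\mathrm{Cat}_N$, this settles the case $\lambda>1+\Lambda_*$.

Let $1<\lambda<1+\Lambda_*$. Put $p=\Lambda_*/(1+\Lambda_*)$ and $n=\lfloor pd\rfloor$. Then $\binom dn^{1/d}\to e^{h(p)}$ and $e^{h(p)}\Lambda_*^p=1+\Lambda_*$. We can thus choose $s<s_*$ with
$$\lambda e^{-h(p)}<\Lambda(s)^p<\lambda.$$
For $N'=\lceil\Lambda(s)^n\rceil$, the ratio $N/N'$ tends to infinity and is $o\big(\binom dn\big)$.

Place arbitrary trees of size $N'$ in $\lfloor N/N'\rfloor$ fixed orientations with $|\underline i|=n$, and place the remaining nodes in one more orientation. By Theorem 4.1,
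$$b_d(N)\geqslant a_n(N')^{\lfloor N/N'\rfloor}=\kappa(s)^{N+o(N)},$$
and $\kappa(s)>4$. □

### A.7. Proof of Theorem 5.1

We write $\|y\|_S=(\sum_{v\in S}y_v^2)^{1/2}$. We use Gaussian concentration in the following form [8, Section 5.4]. If $Y$ is a 1-Lipschitz function of a standard Gaussian vector, then $\log\mathbb Ee^{z(Y-\mathbb EY)}\leqslant z^2/2$ for all real $z$. In particular, any $n$ such functions satisfy $\mathbb E\max_iY_i\leqslant\max_i\mathbb EY_i+\sqrt{2\log n}$.

**Lemma A.5.** *If $t>t_*$, then $\mathbb EV_d(t)<\infty$ for every $d$.*

**Proof.** Fix $t'\in(t_*,t)$ and $\eta>0$, and choose $L$ with $\sum_{l=1}^L(l+1)^{-1}\geqslant d/\eta$. Let $D$ be a tree with $N$ nodes. Let $n_l$ be the number of pairs $(v,u)$ with $v\in D$ and $j_u(v)=l$. Since $\sum_ln_l\leqslant dN$, there is a smallest $l\in\{1,\dots,L\}$ with $(l+1)n_l\leqslant\eta N$.

Let $S$ be the set of ancestors of the nodes in these $n_l$ pairs. Each element of $S$ is obtained from one such pair $(v,u)$ by changing only the $u$-th side of $v$ into one of its $l+1$ ancestors. Hence $S$ is empty or is a hyperbolic tree with at most $\eta N$ nodes. We call $(l,S)$ the *label* of $D$. By Proposition 3.1, there are at most $L(1+F_d4^{\eta N})$ labels.

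Fix a label. Consider the pairs $(w,u)$ with $w\in S$, $j_u(w)=l$ and $j_{u'}(w)\leqslant l$ for all $u'<u$. There are at most $\eta N$ of them. For each pair, the strict descendants of $w$ in direction $u$ form two copies of $\mathcal T$. These copies are pairwise disjoint, since a node in one of them determines $u$, as the first direction with $j_u>l$, and then determines $w$.

Every tree with this label is contained in the union of these copies and of the box $\{v;\ \max_uj_u(v)\leqslant l\}$. It meets each copy in a rooted tree or not at all. So the maximum of $\|\xi\|_D^2$ over the trees of size $N$ with this label has expectation at most
$$2^{(L+1)d}+t'N+2\eta N\,\mathbb EV_1(t').$$

Let $Y_N=\max_{|D|=N}\|\xi\|_D$. Maxima of the norms $\|\xi\|_D$ are 1-Lipschitz in $\xi$, so
$$\limsup_{N\to\infty}\frac{\mathbb EY_N}{\sqrt N}\leqslant\sqrt{t'+2\eta\,\mathbb EV_1(t')}+\sqrt{2\eta\log4}.$$
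For small $\eta$ this is less than $\sqrt t$. There is then $c>0$ such that
$$\mathbb P\big(Y_N>\sqrt{tN}+z\big)\leqslant e^{-(c\sqrt N+z)^2/2}$$
for all $z\geqslant0$ and all large $N$. Therefore $\mathbb EV_d(t)\leqslant\sum_N\mathbb E(Y_N^2-tN)_+<\infty$. □

**Proof of Theorem 5.1.** Let $W(t')=\sup_E\sum_{v\in E}(\xi_v^2-t')$, the supremum being over all the hereditary sets. It is a sum over the orientations of copies of $V_{|\underline i|}(t')$. By Lemma A.5, it is integrable for $t'>t_*$.

For $z=9/22$ we have $\mathbb Ee^{z(\xi_v^2-5.5)}=\sqrt{5.5}\,e^{-9/4}<1/4$. Jensen's inequality and (6) give $e^{z\mathbb EW(5.5)}\leqslant e^{\Gamma_d}$, whence
$$\mathbb EW(5.5)\leqslant3\Gamma_d.\tag{18}$$
With $d=1$ this shows that $t_*\leqslant5.5$. Moreover, $\mathbb EV_1(t)\geqslant N(1-t)$ for every $N$, so $t_*\geqslant1$.

1\. Put $t'=5.5$ if $t>5.5$, and $t'=(t+t_*)/2$ otherwise. Fix $E\in\mathcal E_\varepsilon$. Both $\hat E\cap E$ and $\hat E\cup E$ belong to $\mathcal E_\varepsilon$. Comparing $\hat E$ with these two sets gives
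$$\|\hat\theta\|_{\hat E\setminus E}^2\geqslant t\varepsilon^2|\hat E\setminus E|,\qquad\|\hat\theta\|_{E\setminus\hat E}^2\leqslant t\varepsilon^2|E|.\tag{19}$$
Let $X=\|\xi\|_{\hat E\cup E}$. The definition of $W$ and the first inequality in (19) yield
$$X\leqslant\sqrt{t'|\hat E\setminus E|}+\sqrt{t'|E|+W(t')},\qquad\varepsilon\sqrt{t|\hat E\setminus E|}\leqslant\|\theta\|_{E^c}+\varepsilon X.$$
It follows that
$$\big(1-\sqrt{t'/t}\big)\,\varepsilon X\leqslant\|\theta\|_{E^c}+\varepsilon\sqrt{t'|E|+W(t')}.$$
We now compare $\hat f_t$ with the estimator that keeps all of $\hat E\cup E$. The second inequality in (19) gives
$$\|\hat f_t-f\|_{L_2}\leqslant\varepsilon|\xi_0|+\varepsilon X+\|\theta\|_{E^c}+\varepsilon\sqrt{t|E|}.$$
Squaring and taking expectations proves the claim with $R(d,t)=1+\mathbb EW(t')$. The bound for $t>5.5$ follows from (18).

2\. Let $e_J$ be the expectation of $V_1(t)$ when the supremum is restricted to the trees with scales less than $J$. Since $t<t_*$, monotone convergence gives $e_J\to\infty$.

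Keeping the root and optimizing in its two subtrees gives $e_{J+1}\geqslant1-t+2e_J$. Hence $e_{J+1}-t\geqslant2(e_J-t)$, and so $e_J\geqslant c2^J$ for some $c>0$ and all large $J$.

For $f=0$, we compare $\hat E$ with the trees of one orientation with $|\underline i|=1$. For small $\varepsilon$, we obtain
$$\mathbb E\|\hat f_t\|_{L_2}^2\geqslant\varepsilon^2\,\mathbb E\sum_{v\in\hat E}(\xi_v^2-t)\geqslant\varepsilon^2e_J\geqslant c.\qquad\square$$
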